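# QuorumMo: Slow Momentum without AllReduce Is Minimax Optimal on Every Communication Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD runs under many communication schedules, including AllReduce, local steps, gossip, delayed messages and mixtures of these. We determine the best accuracy that each schedule permits for smooth convex stochastic optimization with identically distributed data. The answer holds for every schedule, up to universal constants, and depends on one combinatorial quantity, the *quorum depth*. Motivated by the AllReduce-free variant of SlowMo (Wang et al., 2020), we give a slow momentum method, QuorumMo, that attains this accuracy at every worker and at all times. It does not know the schedule and never requires the workers to agree on a model. The matching lower bound covers all randomized algorithms. It removes the squared logarithm from the intermittent-communication bound of Woodworth et al. (2021), and it extends to non-convex losses. As consequences, one-peer exponential gossip is worse than AllReduce by an explicit squared logarithm, and adding an AllReduce to it every $\tau\ge\log_2 m$ steps, with $m$ workers, gains only a constant factor.

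## 1 Introduction

Communication limits the scaling of distributed training, and there are several ways to reduce it. Workers can call AllReduce only once every $\tau$ steps, gossip with one peer per step, or let messages arrive late. Wang et al. (2020) placed a slow momentum update on top of such base algorithms and observed better accuracy in each case. They also found that, when the base algorithm is one-peer gossip, the periodic AllReduce can be deleted at almost no cost. They left this observation unexplained, and they asked for decentralized momentum methods with guaranteed acceleration.

Two questions lie behind these experiments. What is the best accuracy that a given schedule permits? Can a momentum method reach it without synchronizing the workers?

An answer must be sharp up to constants to be useful here. One-peer gossip reaches all $m$ workers in $\log_2m$ steps, so a bound that loses logarithms cannot distinguish it from AllReduce. Existing bounds do lose them. The general lower bound of Woodworth et al. (2018) depends only on the depth and size of the schedule, and is polynomially loose for local steps. The refinement of Woodworth et al. (2021) treats one family of schedules and leaves a factor of $\log^2m$.

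We answer both questions for smooth convex losses. Let a stochastic gradient query move up one level once it has heard from $b$ queries of the preceding level, and let $N_b$ be the number of levels the schedule completes. The minimax error is, up to universal constants,
$$\min\Big\{LD^2,\ \min_b\Big(\frac{LD^2}{N_b^2}+\frac{\sigma D}{\sqrt{bN_b}}\Big)\Big\}.$$
This is the rate of $N_b$ accelerated steps with minibatches of size $b$. The schedule, however, may not allow that many minibatches to be formed at common points. QuorumMo instead averages parameters and momentum buffers that come from different points.

We also prove that no algorithm does better. Earlier hard instances reveal the next useful direction with a small probability per query. Among many workers, one then has a run of good luck, which costs a logarithm. Our instance hides each step in $2b-1$ directions. A query reveals at most one of them, and progress requires a majority, so luck is of no help. The same idea gives a logarithm-free lower bound for non-convex losses.

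## 2 The Quorum Momentum (QuorumMo) Framework

We minimize $f:\mathbb R^d\to\mathbb R$ from the initial point $0$. All workers sample from the same distribution.

Following Woodworth et al. (2018), a *schedule* is a finite set $\mathcal V$ of queries with a strict partial order. We write $v'\prec v$ if the response to $v'$ can reach the worker that makes $v$ before it does so. An algorithm chooses the point $x_v$ as a measurable function of a shared random seed and of the responses to the predecessors of $v$. It receives a stochastic gradient at $x_v$, computed from a fresh sample. The output $x_o$ is chosen at an extra node $o$ that follows all queries. Directed and time-varying networks, delays and unequal worker speeds all fit this model.

For an integer $b\ge1$, define
$$\mathcal V_1(b)=\mathcal V,\qquad \mathcal V_{j+1}(b)=\{v\in\mathcal V:\ v\text{ has at least }b\text{ predecessors in }\mathcal V_j(b)\}.$$
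The *quorum depth* $N_b$ is the largest $j$ with $|\mathcal V_j(b)|\ge b$, or $0$ if there is none. In particular, $N_1$ is the length of the longest chain.

QuorumMo keeps parameters $x$, a slow momentum buffer $u$ and a round number $t$. Its inputs are the smoothness $L$, the noise level $\sigma$ and a bound $D$ on the norm of a minimizer.

> **Algorithm 1: Quorum Momentum**
>
> Let $b_t=\max\{1,\lceil\sigma^2t^3/(L^2D^2)\rceil\}$ and $\beta_t=\frac{t-1}{t+2}$. At each query $v$:
>
> 1. If $v$ has no predecessor, set $(t,x,u)=(1,0,0)$ and go to line 4.
> 2. Let $t$ be the largest round number among the predecessors of $v$, and let $Q$ be the predecessors with that round number.
> 3. If $|Q|\ge b_t$, set $(x,u)$ to the average of the proposals of $Q$ and increase $t$ by one. Otherwise copy $(x,u)$ from the first member of $Q$, in a fixed order.
> 4. Obtain a stochastic gradient $g$ at $y=\beta_t\big(x-\frac{t+1}{3L}u\big)$.
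> 5. Publish $t$, the state $(x,u)$, and the proposal $\big(y-g/L,\ \beta_tu+(1-\beta_t)g\big)$.
>
> To produce an output at any time, run lines 1–3 and return $x$.

The momentum is slow because the state changes only when a quorum is reached. With one worker, or with AllReduce after every step, Algorithm 1 is an accelerated method with growing minibatches. Under gossip, different workers reach different quorums and hold different models.

On a general schedule, workers relay what they have heard, so messages can be long. On the one-peer exponential graph, ordinary gossip with two vectors per message suffices (Appendix A).

## 3 Related Work

The closest work is that of Woodworth et al. (2018), who introduced the model. Their lower bound has the form $LD^2/N_1^2+\sigma D/\sqrt{|\mathcal V|}$. Woodworth et al. (2021) showed that, under periodic AllReduce, the better of single-worker and minibatch acceleration is optimal up to a factor of $\log^2m$. Novoselov et al. (2026) study that schedule under interpolation.

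Tyurin and Richtárik (2024) treat networks with fixed computation and communication times, using methods that collect minibatches at a pivot worker. Their non-convex lower bound for identical data applies to zero-respecting methods and loses a factor of $\log m$. Tyurin (2024) obtains bounds that are tight up to constants when communication is free.

Accelerated decentralized methods are usually analyzed through the spectral gap (Scaman et al., 2019; Kluger et al., 2026; Sun and Yuan, 2026). These results allow different data at different workers, which we do not. For identical data, Vogels et al. (2022) replace the gap by an effective number of neighbors, without acceleration. Outer momentum goes back to Chen and Huo (2016). Khaled et al. (2025) analyze its Nesterov form under periodic AllReduce, and Cagnasso et al. (2026) combine it with gossip.

Several ingredients below are borrowed. The accelerated recursion follows Nesterov (2005) and Lan (2012). Yu et al. (2019) average momentum buffers together with parameters. Attiya and Schiller (2023) analyze unaccelerated SGD in which each process averages the first few models it receives.

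Our hard instances build on the smoothed maxima of Nemirovski (1994) and Guzmán and Nemirovski (2015), and on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Wide layers appear in adaptivity bounds for submodular maximization (Balkanski and Singer, 2018). To our knowledge, the quorum depth, the majority construction and the resulting characterization are new.

## 4 Theoretical Results

We write $A\asymp B$ if $A/B$ lies between two positive universal constants. All proofs are in the appendices.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** At every $x$, the stochastic gradient $g$ satisfies $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Convexity).** The function $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le D$. We write $f^*=f(x^*)$.

Let $\mathcal E(\mathcal V)$ be the minimax value of $\mathbb Ef(x_o)-f^*$ under these assumptions, in the worst dimension. Define
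$$\mathcal R(\mathcal V)=\min\Big\{LD^2,\ \min_{b:\,N_b\ge1}\Big(\frac{LD^2}{N_b^2}+\frac{\sigma D}{\sqrt{bN_b}}\Big)\Big\}.\tag{1}$$

**Theorem 1 (General Result).** *For every schedule, all $L,D>0$ and all $\sigma\ge0$,*
$$\frac{\mathcal R(\mathcal V)}{15000}\ \le\ \mathcal E(\mathcal V)\ \le\ 42\,\mathcal R(\mathcal V).$$
*QuorumMo attains the upper bound. The lower bound holds in a dimension polynomial in $|\mathcal V|$, even if the algorithm knows the schedule and each query also returns the exact value of $f$.*

**Optimal at every worker and time.** The queries that a worker has heard from form a schedule of their own. Algorithm 1 behaves on that schedule exactly as it does in the full run. One run is therefore optimal for all workers and all stopping times simultaneously.

**Standard schedules.** Suppose that each of $m$ workers makes one query in each of $K$ steps. In the *one-peer exponential graph* (Assran et al., 2019), $m\ge2$ is a power of two, and after step $s$ worker $i$ sends to worker $i+2^{\,s\bmod\log_2m}$ modulo $m$.

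**Corollary 1 (AllReduce, local steps and gossip).** *Let $S=\sigma^2K^3/(L^2D^2)$. For each schedule in the table,*
$$\mathcal E\asymp\min\Big\{LD^2,\ \frac{H^2LD^2}{K^2}+\frac{\sigma D}{\sqrt{mK}}\Big\}.$$

| Schedule | $H$ |
|---|---|
| AllReduce after every step | $1$ |
| AllReduce every $\tau$ steps | $\min\{\tau,(1+S)^{1/4}\}$ |
| Gossip on a ring | $(1+S)^{1/5}$ |
| One-peer exponential gossip | $\log(2+S)$ |
| One-peer gossip and AllReduce every $\tau$ steps | $\min\{\tau,\log(2+S)\}$ |

The second row is the rate of Woodworth et al. (2021) with no logarithmic gap. The fourth shows that, for large $m$, no algorithm makes one-peer gossip as accurate as AllReduce up to constants.

**Effect of the periodic AllReduce.** If $\tau\ge\log_2m$, the last two rows give the same error up to constants. Indeed, if $2+S\le m^2$, then $\log_2(2+S)\le2\tau$. Otherwise $\log^2(2+S)=O(\sqrt{S/m})$, and the statistical term dominates. This agrees with the ImageNet experiment of Wang et al. (2020), where $m=32$ and $\tau=48$, although their losses are not convex.

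**Effect of averaging different models.** In the one-peer graph, two queries at most $\log_2m$ steps apart are joined by at most one path. A minibatch issued at one query and collected at another therefore either takes more than $\log_2m$ steps or is no larger than a single worker's. The usual guarantee for such methods has $H\asymp\min\{(1+S)^{1/4},\log m\}$. At $S=\log^4m$ this is of order $\log m$, whereas QuorumMo attains $H\asymp\log\log m$.

**Extension to non-convex losses.** Now replace Assumption 3 by $f(0)-\inf f\le\Delta$, and let $\mathcal E_{\rm nc}$ be the minimax value of $\mathbb E\|\nabla f(x_o)\|^2$.

**Theorem 2 (Non-convex lower bound).** *There is a universal $c>0$ such that, for every schedule,*
$$\mathcal E_{\rm nc}(\mathcal V)\ge c\min\Big\{L\Delta,\ \min_{b:\,N_b\ge1}\Big(\frac{L\Delta}{N_b}+\sigma\sqrt{\frac{L\Delta}{bN_b}}\Big)\Big\}.$$

**Corollary 2 (Tight non-convex rates).** *With one query per worker and step, Theorem 2 is tight up to constants on every fixed undirected network. It is also tight for $T$ periods of $\tau$ local steps separated by AllReduce. In that case, with $K=\tau T$,*
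$$\mathcal E_{\rm nc}\asymp\min\Big\{L\Delta,\ \frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{mK}},\ \frac{L\Delta}{K}+\sigma\sqrt{\frac{L\Delta}{K}}\Big\}.$$

## 5 Lighter Slow Momentum: Removing the Buffer Synchronization

Algorithm 1 averages momentum buffers, while the AllReduce-free variant of SlowMo keeps them private. We show that private buffers suffice when mixing is symmetric.

Let $W$ be a symmetric, positive semidefinite, doubly stochastic $m\times m$ matrix, and stack the workers' models as rows. Starting from $X_0=Y_1=0$, iterate
$$X_t=W(Y_t-\gamma G_t),\qquad Y_{t+1}=X_t+\beta_t(X_t-X_{t-1}).\tag{2}$$
Row $i$ of $G_t$ is the average of $q$ stochastic gradients at row $i$ of $Y_t$. This is a Nesterov form of slow momentum in which a worker takes all gradients of a round at one point. Only parameters are communicated.

**Theorem 3 (Private buffers).** *Let Assumptions 1–3 hold. Put $\bar\sigma^2=\sigma^2\operatorname{tr}(W)/(mq)$ and $\gamma=\min\{1/L,\ D/(\bar\sigma T^{3/2})\}$. Then the rows $x_T^{(i)}$ of $X_T$ satisfy*
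$$\frac1m\sum_{i=1}^m\mathbb Ef(x_T^{(i)})-f^*\le\frac{2LD^2}{T^2}+\frac{3\bar\sigma D}{\sqrt T}.$$
*On every vertex-transitive undirected network, suitable $W$, $q$ and $T\ge0$ attain $\mathcal E$ up to a constant factor.*

No spectral gap appears, and the network need not be connected. The proof uses the known view of decentralized momentum as momentum on a penalized objective (Jakovetić et al., 2014; Fallah et al., 2022). We measure that objective in a norm in which the noise variance is at most $\bar\sigma^2$.

## 6 Concluding Remarks

For smooth convex losses with identically distributed data, the quorum depth determines the value of every communication schedule up to constants. Slow momentum attains this value without AllReduce and without knowledge of the schedule.

Our results do not cover heterogeneous data, strong convexity or low dimension. We also do not know whether Theorem 2 is tight on every schedule. The one-peer exponential graph is a natural test case, because our upper bound there relies on convexity to average models that differ.

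## Appendix A: Baseline Schedules

This appendix evaluates the quorum depth for specific schedules, using the results of Appendix B. Messages sent after step $s$ are available at step $s+1$.

### A.1 AllReduce, Local Steps and Gossip

Without AllReduce, a query has $\min\{m,p(l)\}$ predecessors exactly $l$ steps earlier. Here $p(l)=1$ without gossip, $p(l)=2l+1$ on the ring, and $p(l)=2^l$ on the one-peer graph. The last count holds because any $\log_2m$ consecutive hop lengths have distinct subset sums modulo $m$.

Let $\kappa_0(b)$ be the least $h$ with $\sum_{l=1}^hp(l)\ge b$. It is of order $b$, $\sqrt b$ and $\log(1+b)$ in the three cases. Put
$$\kappa(b)=\min\{\kappa_0(b),\tau\},\qquad h_b=\kappa(b)+b/m,$$
with $\tau=\infty$ if there is no AllReduce. We claim that
$$\lfloor K/(h_b+1)\rfloor\le N_b\le1+3K/h_b.\tag{3}$$

For the lower bound, let $h=\kappa(b)+\lceil b/m\rceil$. Every query after step $h$ has at least $b$ predecessors in the preceding $h$ steps. Either the nearest $\kappa(b)$ steps supply them, or each of the remaining steps supplies $m$. By induction, $\mathcal V_j(b)$ contains every query after step $(j-1)h$. Since $mh\ge b$, we get $N_b\ge\lfloor K/h\rfloor$.

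For the upper bound, let $s_j$ be the first step that meets $\mathcal V_j(b)$. Either an AllReduce occurs between $s_j$ and $s_{j+1}$, or $s_{j+1}-s_j\ge\kappa_0(b)$. Thus $N_b-1\le2K/\kappa(b)$. Lemma 1 gives $N_b\le mK/b$, and (3) follows.

**Proof of Corollary 1.** If $h_b\le K/2$, then $N_b\asymp K/h_b$. Otherwise $N_b\le7$, and this $b$ improves on $LD^2$ by at most a constant factor. Hence
$$\mathcal R\asymp\frac{LD^2}{K^2}\min\Big\{K^2,\ \sqrt{S/m}+\min_b\Big(\kappa(b)^2+\sqrt{S\kappa(b)/b}+(b/m)^2\Big)\Big\}.$$

The term $(b/m)^2$ can be dropped. This is clear if $b\le m\kappa(b)$. Otherwise take the largest $b'<b$ with $b'\le m\kappa(b')$. Then $\kappa(b')\le\kappa(b)$ and $\kappa(b')/b'\le2/m$, so $b'$ does as well up to constants.

It remains to compute $H^2\asymp\inf_b\big(\kappa(b)^2+\sqrt{S\kappa(b)/b}\big)$:

- For $\kappa=b$, the infimum is $1+\sqrt S$. For $\kappa=\tau$, it is $\tau^2$.
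- For $\kappa\asymp\sqrt b$, it is of order $(1+S)^{2/5}$.
- For $\kappa\asymp\log(1+b)$, it is of order $\log^2(2+S)$. The choice $b=\lceil1+S\rceil$ gives the upper bound. The cases $b\ge\sqrt S$ and $b<\sqrt S$ give the lower bound.

Taking the minimum of two functions $\kappa$ takes the minimum of their values of $H$. ∎

**Two vectors per message.** On the one-peer graph, put $k_t=\min\{\log_2m,\lceil\log_2b_t\rceil\}$. In round $t$, each worker averages $\lceil b_t/2^{k_t}\rceil$ of its own proposals. It then gossips the result for $k_t$ steps with weights $(\frac12,\frac12)$.

Each worker ends with a uniform average of at least $b_t$ proposals, so the analysis of Section B.2 applies. The round takes $O(h_{b_t})$ steps. By (3), the number of completed rounds plus one is at least a constant multiple of $n_*+1$, with $n_*$ as in Lemma 2. The error is therefore $O(\mathcal R)$.

### A.2 Fixed Undirected Networks

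Let $p(h)$ be the size of the largest ball of radius $h$. Given $b$, let $h$ be the least integer with $hp(h)\ge b$. A query has fewer than $b$ predecessors in the preceding $h-1$ steps, so the argument above gives $N_b\le1+K/h$.

If $h>K/3$, then $N_b\le4$, and returning $0$ matches this $b$ up to a constant. Otherwise $T=\lfloor K/(3h)\rfloor\ge N_b/8$.

**Optimality in Theorem 3.** On a vertex-transitive network, the matrix $A$ that averages over balls of radius $h$ is symmetric and doubly stochastic. Take $W=A^2$ and $q=h$. Then $\operatorname{tr}(W)/m=1/p(h)$, so $\bar\sigma^2\le\sigma^2/b$. A round takes $3h$ steps, and $T$ rounds match the term of (1) for $b$. ∎

**Proof of Corollary 2.** With minibatches of size $b$, a tuned step size and a random output iterate, $T$ steps of SGD give
$$\mathbb E\|\nabla f\|^2=O\big(L\Delta/T+\sigma\sqrt{L\Delta/(bT)}\big)$$
(Ghadimi and Lan, 2013). Also $\|\nabla f(0)\|^2\le2L\Delta$. On a fixed network, the center of the largest ball can issue a point and collect $b$ gradients every $3h$ steps. This matches Theorem 2.

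Under periodic AllReduce, the three stated terms are attained by returning $0$, by minibatch SGD and by single-worker SGD. For the lower bound, apply Theorem 2. If $b\le\tau$, then $N_b\le1+2K/b$. If $b>\tau$, then $N_b\le1+2T$ and $bN_b\le mK$. ∎

## Appendix B: Proofs

### B.1 Preliminaries

Fix $b$. By induction, the sets $\mathcal V_j(b)$ decrease with $j$ and with $b$. The *level* $\ell(v)$ is the largest $j$ with $v\in\mathcal V_j(b)$, and we put $\ell(o)=N_b+1$. Two facts follow from the definition, for all $v\in\mathcal V\cup\{o\}$.

- **Fact 1.** If $v'\prec v$, then $\ell(v')\le\ell(v)$.
- **Fact 2.** The node $v$ has at most $b-1$ predecessors of level $\ell(v)$.

**Lemma 1.** *We have $bN_b\le|\mathcal V|$. If $N_b\ge nk$ for positive integers $n,k$, then $N_{kb}\ge n$.*

*Proof.* Let $P\subseteq\mathcal V$ be closed under taking predecessors, and suppose it has at least $b$ members in $\mathcal V_j(b)$. Then $P$ has at least $b$ members of each level $i\le j$. This is immediate if $P$ misses $\mathcal V_{i+1}(b)$. Otherwise a minimal element of $P\cap\mathcal V_{i+1}(b)$ has $b$ predecessors of level exactly $i$.

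Taking $P=\mathcal V$ gives the first claim. Taking $P$ to be the predecessors of $v\in\mathcal V_{j+k}(b)$ shows that $v$ has $kb$ predecessors in $\mathcal V_j(b)$. By induction, $\mathcal V_{1+ik}(b)\subseteq\mathcal V_{1+i}(kb)$. If $N_b\ge nk$, the levels $1+(n-1)k,\dots,nk$ contain at least $kb$ queries, all in $\mathcal V_n(kb)$. ∎

**Lemma 2.** *Let $b_n$ be as in Algorithm 1. Let $n_*$ be the largest $n\ge1$ with $N_{b_n}\ge n$, or $0$ if there is none. Then*
$$\mathcal R/8\le LD^2/(n_*+1)^2\le4\mathcal R.$$

*Proof.* If $n_*\ge1$, the choice $b=b_{n_*}$ gives $\mathcal R\le2LD^2/n_*^2$. Together with $\mathcal R\le LD^2$, this proves the first inequality.

For the second, let $\varepsilon$ be the term of (1) for some $b$, and put $n=\lfloor\frac12\sqrt{LD^2/\varepsilon}\rfloor$. It suffices to show that $n_*\ge n$, so assume $n\ge1$. Then $N_b\ge2n$, and $k=\lfloor N_b/n\rfloor$ satisfies
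$$kb\ge\frac{bN_b}{2n}\ge\frac{\sigma^2D^2}{2n\varepsilon^2}\ge\frac{8\sigma^2n^3}{L^2D^2}.$$
Thus $kb\ge b_n$, and Lemma 1 gives $N_{b_n}\ge N_{kb}\ge n$. ∎

### B.2 The Upper Bound

Put $a_t=t(t+1)$, $A_t=t(t+1)(t+2)/3$ and $\Lambda_t=3Lt$. Then
$$A_t=A_{t-1}+a_t,\qquad\beta_t=A_{t-1}/A_t,\qquad a_t^2/\Lambda_t\le A_t/L.$$
Let $\Psi_0=0$, and for $t\ge1$ define the convex function
$$\Psi_t(x,u)=A_t\big(f(x)-f^*\big)+\frac{\Lambda_t}{2}\Big\|\frac{A_tu}{\Lambda_t}+x^*\Big\|^2.$$

**One exact proposal.** Let $(x,u)$ be the state of a query in round $t$, and put $z=-A_{t-1}u/\Lambda_t$. Line 4 reads $A_ty=A_{t-1}x+a_tz$. Let $(x^\circ,u^\circ)$ be the proposal that the exact gradient $\bar g=\nabla f(y)$ would give. Smoothness and expansion of the square yield
$$\Psi_t(x^\circ,u^\circ)\le A_t\big(f(y)-f^*\big)+\frac{\Lambda_t}2\|z-x^*\|^2-a_t\langle\bar g,z-x^*\rangle+\Big(\frac{a_t^2}{2\Lambda_t}-\frac{A_t}{2L}\Big)\|\bar g\|^2.$$
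The last term is nonpositive. Since $a_t(z-x^*)=a_t(y-x^*)+A_{t-1}(y-x)$, convexity gives
$$-a_t\langle\bar g,z-x^*\rangle\le a_t\big(f^*-f(y)\big)+A_{t-1}\big(f(x)-f(y)\big).$$
For $t\ge2$, the point $z$ is a convex combination of $-A_{t-1}u/\Lambda_{t-1}$ and $0$, with weight $\Lambda_{t-1}/\Lambda_t$ on the former. For $t=1$ it is $0$. Convexity of the squared norm therefore gives
$$\Psi_t(x^\circ,u^\circ)\le\Psi_{t-1}(x,u)+\tfrac32LD^2.\tag{4}$$

**Averaging a quorum.** Round numbers and quorums depend only on the schedule. States in round $t$ depend only on samples from earlier rounds. Conditionally on those samples, the gradient errors of round $t$ are independent and centered.

Let $\bar e$ be the average error over a quorum $Q$. The average proposal equals the average exact proposal plus $(-\bar e/L,\ a_t\bar e/A_t)$. By smoothness, this perturbation raises the conditional expectation of $\Psi_t$ by at most
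$$\Big(\frac{A_t}{2L}+\frac{a_t^2}{2\Lambda_t}\Big)\frac{\sigma^2}{|Q|}\le\frac{A_t\sigma^2}{Lb_t}\le2LD^2.$$

Apply Jensen's inequality to the exact proposals and use (4). By induction, every state that has completed $t$ rounds satisfies $\mathbb E\Psi_t\le\frac72tLD^2$. Hence
$$\mathbb Ef(x)-f^*\le\frac{21LD^2}{2(t+1)^2},\tag{5}$$
which also holds for $t=0$.

**Counting rounds.** Suppose a node has at least $b_j$ predecessors with round number at least $j$. By lines 2–3, its own round number is at least $j+1$.

If $n_*\ge1$, take $b=b_{n_*}$. Since $b_j\le b$ for $j\le n_*$, induction shows that all members of $\mathcal V_j(b)$ have round number at least $j$ for these $j$. Because $|\mathcal V_{n_*}(b)|\ge b$, the output has completed at least $n_*$ rounds. Now (5) and Lemma 2 give the bound $42\mathcal R$. ∎

### B.3 General Treatment of the Lower Bounds

Fix $b$ and $n$ with $N_b<n$, so that all levels, including $\ell(o)$, are at most $n$. Let $U$ be a $d\times nr$ matrix with independent $\mathcal N(0,1/d)$ entries. Its columns are $e_{j,i}$, for $j\in[n]$ and $i\in[r]$, and we call $j$ the *block*.

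The sample of query $v$ is an index $\iota_v$, uniform on $[r]$. For a map $\pi:\mathbb R^d\to\mathbb R^d$, put $w=U^\top\pi(x)$. Our oracles have the form
$$g=g_0(x,w)+J(x)\sum_{j,i}c_{j,i}(x,w,\iota)\,e_{j,i},\tag{6}$$
where $J(x)$ is a matrix. They may also return any function of $(x,w)$, such as the function value.

Call $(j,i)$ *hidden at $v$* if either $j>\ell(v)$, or $j=\ell(v)$ and no predecessor of $v$ of level $j$ drew the index $i$. By Fact 2, at most $b-1$ pairs in block $\ell(v)$ are not hidden. Given $\eta>0$, call $x$ *blind at $v$* if $|w_{j,i}|\le\eta\|\pi(x)\|$ for every pair hidden at $v$.

**Lemma 3.** *Suppose that, at any point blind at $v$, the coefficient $c_{j,i}$ vanishes unless $j<\ell(v)$ or $(j,i)=(\ell(v),\iota_v)$. Let $d>|\mathcal V|$. Then for any algorithm, with probability at least $1-nr(|\mathcal V|+1)^2/(d\eta^2)$, the point $x_v$ is blind at $v$ for all $v\in\mathcal V\cup\{o\}$.*

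*Proof.* Consider a modified run in which the response to each $v$ keeps only the terms of (6) with $j<\ell(v)$ or $(j,i)=(\ell(v),\iota_v)$.

Fix the seed and all samples, which determines the hidden pairs. Fix a node $v$ and a pair hidden at $v$, with column $e$, and condition on all other columns. By Fact 1 and the definition of hidden pairs, the modified response to each $v'\prec v$ depends on $e$ only through $\langle e,\pi(x_{v'})\rangle$.

List the predecessors of $v$ in an order compatible with $\prec$, followed by $v$. Their points give vectors $\pi_1,\dots,\pi_k$, with $k\le|\mathcal V|+1$. Each is determined by the inner products of $e$ with the earlier ones. Apply Gram–Schmidt, choosing a new orthogonal direction whenever a vector lies in the previous span.

Each new direction is determined by the coordinates of $e$ along the earlier ones. The next coordinate of $e$ is therefore conditionally $\mathcal N(0,1/d)$. So the projection of $e$ onto these $k$ directions has expected squared norm $k/d$. Markov's inequality gives
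$$\Pr\big(|\langle e,\pi_k\rangle|>\eta\|\pi_k\|\big)\le k/(d\eta^2).$$

Take a union bound over nodes and pairs. If all points of the modified run are blind, only zero terms were discarded. The two runs then coincide, by induction along $\prec$. ∎

A direct computation gives $\mathbb E\|U^\top U-I\|_F^2=nr(nr+1)/d$. Hence, for any $\zeta\in(0,\frac12]$, we can choose $d$ polynomial in $|\mathcal V|,n,r,1/\eta,1/\zeta$ so that, with probability at least $3/4$,
$$\|U^\top U-I\|\le\zeta\quad\text{and}\quad x_o\text{ is blind at }o.\tag{7}$$

Suppose the first condition in (7) makes the instance admissible, and the two together force error at least $\varepsilon$. Averaging over $U$ then gives a fixed admissible instance with expected error at least $3\varepsilon/4$.

### B.4 The Convex Lower Bound

Rescale so that $D=1$. Take $n=n_*+1$ and $b=\min\{b_n,|\mathcal V|+1\}$. Then $N_b<n$ and $b-1\le\sigma^2n^3/L^2$. Let $\pi(x)=x$ and set
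$$r=2b-1,\quad\delta=\frac1{8n^{3/2}},\quad\lambda=\frac\delta{10},\quad B=\frac1{4\sqrt n},\quad\eta=\frac{\delta}{4\sqrt b},\quad\zeta=\frac12.$$

**The function.** For $j\in[n]$ and $I\subseteq[r]$ with $|I|=b$, define the linear pieces
$$P_{j,I}(w,\theta)=-\frac1{\sqrt b}\sum_{i\in I}w_{j,i}+(n+1-j)\,\delta\theta.$$
Let $\phi=\max\{-B,\max_{j,I}P_{j,I}\}$. The pieces and $\phi$ are $\sqrt2$-Lipschitz. Let
$$\Phi(p)=\min_{p'}\Big(\phi(p')+\frac{\|p-p'\|^2}{2\lambda}\Big)$$
be the Moreau envelope of $\phi$. We use three standard properties.

- $\Phi$ is convex, and its gradient is $1/\lambda$-Lipschitz.
- $\max\{-B,\phi-\lambda\}\le\Phi\le\phi$.
- $\nabla\Phi(p)\in\partial\phi(p')$ for the minimizer $p'$, and $\|p-p'\|\le\sqrt2\lambda$.

The last property gives $\|\nabla_w\Phi\|\le1$ and $0\le\partial_\theta\Phi\le n\delta\le1$. With $\rho(x)=\sqrt{1+\|x\|^2}$, define
$$f(x)=\frac{L\lambda}4\,\Phi\big(U^\top x,\rho(x)\big).$$

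**Admissibility.** Assume $\|U^\top U-I\|\le\frac12$. The function $f$ is convex, because $\rho$ is convex and $\Phi$ is convex and nondecreasing in $\theta$. The map $x\mapsto(U^\top x,\rho(x))$ is $\sqrt3$-Lipschitz, and $\nabla\rho$ is $1$-Lipschitz. So $\nabla f$ has Lipschitz constant at most $\frac{L\lambda}4(3/\lambda+1)\le L$.

Let $x^*$ be the least-norm point for which every entry of $U^\top x^*$ equals $1/(2\sqrt{nb})$. Then $\|x^*\|^2\le2nr/(4nb)\le1$. At $x^*$, every piece is at most $-1/(2\sqrt n)+\sqrt2\,n\delta\le-B$. Hence $x^*$ is a minimizer and $f^*=-L\lambda B/4$.

The oracle returns
$$g=\frac{L\lambda}4\Big(\partial_\theta\Phi\,\nabla\rho(x)+r\sum_{j=1}^n\frac{\partial\Phi}{\partial w_{j,\iota}}\,e_{j,\iota}\Big),$$
with derivatives taken at $(U^\top x,\rho(x))$. It has the form (6) and is unbiased. Its variance is at most
$$\Big(\frac{L\lambda}4\Big)^2\|U\|^2(r-1)\le\frac{(b-1)L^2\lambda^2}{4}\le\sigma^2.$$

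**Blind points.** Let $x$ be blind at $v$, and put $j=\ell(v)$ and $\rho=\rho(x)\ge1$. Block $j$ has at least $r-(b-1)=b$ hidden indices. Let $I$ consist of $b$ of them. Since $\sqrt b\,\eta=\delta/4$, at $p=(U^\top x,\rho)$ we have
$$P_{j,I}\ge\big(n-j+\tfrac34\big)\delta\rho,\qquad P_{j',I'}\le\big(n-j+\tfrac14\big)\delta\rho\quad\text{for all }j'>j\text{ and all }I'.\tag{8}$$

The gap is at least $\delta/2=5\lambda$. Passing from $p$ to $p'$ changes each piece by at most $2\lambda$. Thus no piece from a block above $j$ is active at $p'$, and $\nabla_w\Phi(p)$ vanishes on those blocks. Within block $j$, the oracle uses only the column $e_{j,\iota_v}$. The hypothesis of Lemma 3 therefore holds.

**Final result.** On the event (7), inequality (8) gives $\phi\ge0$ at the output. Hence
$$f(x_o)-f^*\ge\frac{L\lambda}4(B-\lambda)\ge\frac{19L}{25600\,n^2}.$$
Some admissible instance thus has expected error at least $LD^2/(1800n^2)$. By Lemma 2, this is at least $\mathcal R/15000$. Since $n,b\le|\mathcal V|+1$, the dimension is polynomial in $|\mathcal V|$. Together with Section B.2, this proves Theorem 1. ∎

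### B.5 The Non-Convex Lower Bound

Here $C,C_1,C_2$ denote universal constants. Put $b'_k=\max\{1,\lceil\sigma^2k/(L\Delta)\rceil\}$. Let $n$ be the least positive integer with $N_{b'_n}<n$, and take $b=b'_n$.

The minimum in Theorem 2 is at most $4L\Delta/n$. For $n=1$ this is clear, and for $n\ge2$ it follows by using $b'_{n-1}$. It therefore suffices to force error of order $L\Delta/n$.

**The function.** Let $r=4b-3$ and $\chi(a)=(1+\tanh a)/2$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac23]$ and $1$ on $[\frac34,\infty)$. Define
$$s_j(w)=\frac1r\sum_{i=1}^r\chi(\sqrt r\,w_{j,i}),\qquad F(w)=-\sum_{j=1}^n\psi(s_{j-1})\,s_j,$$
with $s_0=1$ and $s_{n+1}=0$. Then $-n\le F\le0$, and
$$\frac{\partial F}{\partial w_{j,i}}=-\big(\psi(s_{j-1})+\psi'(s_j)s_{j+1}\big)\frac{\chi'(\sqrt r\,w_{j,i})}{\sqrt r}.\tag{9}$$

Each block of $\nabla F$ has norm at most $C$, so $\|\nabla F\|\le C\sqrt n$. Since $\|\nabla s_j\|\le1$ and $\|\nabla^2s_j\|\le1$, the block-tridiagonal Hessian of $F$ has bounded norm.

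Let $\pi(x)=\omega(\|x\|/R)\,x$, where $\omega$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\|\pi\|\le2R$, the Jacobian $J$ of $\pi$ is bounded by a universal constant, and its second derivative is $O(1/R)$. Put
$$f_0(x)=F\big(U^\top\pi(x)\big)+\|x\|^2/20.$$

Take $R$ to be a sufficiently large constant times $\sqrt n$. Whenever $\|U^\top U-I\|\le\frac12$, we then have:

- $f_0$ is $C_1$-smooth;
- $f_0(0)-\inf f_0\le n$;
- $\|\nabla f_0(x)\|\ge1$ for $\|x\|>R$.

Choose $\zeta\le\frac12$ with $\zeta\sup\|\nabla F\|\le1/100$, and let $\eta=1/(40R\sqrt r)$.

**The oracle.** In the last nonzero block of $\nabla F(w)$, multiply entry $\iota$ by $r$ and set the other entries to zero. Call the resulting vector $\hat c$, and return $J(x)^\top U\hat c+x/10$. This has the form (6), is unbiased, and has variance $O(r-1)=O(b-1)$.

**Blind points.** At a point blind at $v$, every hidden pair has $\sqrt r\,|w_{j,i}|\le1/20$, and hence $\chi(\sqrt r\,w_{j,i})\le21/40$. At least three quarters of each block $j\ge\ell(v)$ are hidden. For these blocks,
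$$s_j\le\tfrac14+\tfrac34\cdot\tfrac{21}{40}<\tfrac23.$$
By (9), all blocks of $\nabla F$ above $\ell(v)$ vanish. If block $\ell(v)$ is nonzero, it is the one that the oracle subsamples. Lemma 3 therefore applies.

**Final result.** Assume (7), and suppose $\|x_o\|\le R$. We have $s_n<2/3$, so there is a first $j\ge1$ with $s_j<3/4$. For this $j$, $\psi(s_{j-1})=1$.

Write $a_i=\sqrt r\,w_{j,i}$. At least $r/7$ indices satisfy $\chi(a_i)<7/8$, and hence $a_i<1$. For every $a<1$ we have $\chi'(a)-a/10\ge1/10$, because $\chi'\ge1/5$ on $[-1,1]$ and $\chi'\ge0$ everywhere. Now (9) gives
$$\|\nabla F(w)+w/10\|\ge\frac1{10\sqrt7}.$$
Since $U^\top\nabla f_0(x_o)=U^\top U\nabla F(w)+w/10$, it follows that
$$\|\nabla f_0(x_o)\|\ge\frac1{\sqrt2}\Big(\frac1{10\sqrt7}-\frac1{100}\Big)\ge\frac1{60}.$$
The same bound holds if $\|x_o\|>R$.

Finally, let $f(x)=(L\mu^2/C_1)f_0(x/\mu)$ with $\mu^2=C_1\Delta/(C_2Ln)$ and $C_2\ge1$. This function is $L$-smooth, and $f(0)-\inf f\le\Delta$. Squared gradient norms and variances are multiplied by $L\Delta/(C_1C_2n)$. Since $b-1\le\sigma^2n/(L\Delta)$, the variance is at most $\sigma^2$ once $C_2$ is a large enough universal constant. The error is at least $L\Delta/(3600C_1C_2n)$ on the event (7), which proves Theorem 2. ∎

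### B.6 Private Buffers

All iterates of (2) have their columns in the range of $W$. On this subspace, define
$$\|X\|_*^2=\frac1m\operatorname{tr}(X^\top W^+X),\qquad\mathcal F(X)=\frac1m\sum_{i}f(x^{(i)})+\frac1{2\gamma}\Big(\|X\|_*^2-\frac1m\|X\|_F^2\Big),$$
where $W^+$ is the pseudoinverse.

Since $W^+\succeq I$ on the subspace and $\gamma\le1/L$, the function $\mathcal F$ is convex and $1/\gamma$-smooth in $\|\cdot\|_*$. It is at least the average of the workers' losses. It attains its minimum $f^*$ at the matrix $X^*$ whose rows all equal $x^*$, and $\|X^*\|_*\le D$.

Let $\nabla f(Y)$ stack the workers' exact gradients. In the inner product of $\|\cdot\|_*$,
$$\nabla\mathcal F(Y)=W\nabla f(Y)+(Y-WY)/\gamma.$$
Thus (2) is Nesterov's method on $\mathcal F$ with gradient error $W\Xi_t$, where $\Xi_t=G_t-\nabla f(Y_t)$. The rows of $\Xi_t$ are conditionally independent and centered, so
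$$\mathbb E\|W\Xi_t\|_*^2=\frac1m\mathbb E\operatorname{tr}(\Xi_t^\top W\Xi_t)\le\bar\sigma^2.$$

Apply the usual gradient-step inequality to the exact step, and then add the noise. For any $X'$ in the subspace that is determined before round $t$,
$$\mathbb E\big[\mathcal F(X_t)-\mathcal F(X')\big]\le\frac{\mathbb E\|Y_t-X'\|_*^2-\mathbb E\|X_t-X'\|_*^2}{2\gamma}+\gamma\bar\sigma^2.$$

Let $\lambda_t=(t+1)/2$ and $X'=(1-1/\lambda_t)X_{t-1}+X^*/\lambda_t$. Put $Z_0=0$ and $Z_t=\lambda_tX_t-(\lambda_t-1)X_{t-1}$. By (2), $\lambda_tY_t-(\lambda_t-1)X_{t-1}=Z_{t-1}$. With $\varepsilon_t=\mathbb E\mathcal F(X_t)-f^*$, convexity gives
$$\lambda_t^2\varepsilon_t+\frac{\mathbb E\|Z_t-X^*\|_*^2}{2\gamma}\le(\lambda_t^2-\lambda_t)\varepsilon_{t-1}+\frac{\mathbb E\|Z_{t-1}-X^*\|_*^2}{2\gamma}+\lambda_t^2\gamma\bar\sigma^2.$$

We have $\lambda_1=1$ and $\lambda_t^2-\lambda_t\le\lambda_{t-1}^2$. Summing over $t$ yields
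$$\varepsilon_T\le\frac{2D^2}{\gamma T^2}+\gamma\bar\sigma^2T.$$
The stated choice of $\gamma$ gives the bound in Theorem 3. Its optimality on vertex-transitive networks was shown in Section A.2. ∎
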